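# Exponentially Long Chaotic Transients in High-Gain Random Networks of Bistable Units with Vanishing Noise

Claude

*Autonomous unpublished manuscript*

**Abstract**

Simulations of random firing-rate networks with bistable units show chaotic activity that reaches a stable fixed point only after a time exponential in the number of units $N$. We prove an exponential lower bound on this lifetime for Gaussian couplings and initial states, large gain $g$, and self-coupling $6\ln g\le s\le\kappa_0g$, where $\kappa_0$ is a small constant. The proof requires noise, but its amplitude vanishes with $N$ and may lie anywhere between $\exp(-N^{1/1000})$ and $1/N$. With high probability, the network has exponentially many stable fixed points, each of which withstands this noise for a time exponential in $N^2$. Nevertheless, a randomly started trajectory keeps moving, and keeps amplifying the noise to macroscopic size, for a time $e^{cN}$. The rate $c$ does not depend on $g$, $s$ or the noise amplitude.

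## Introduction

Networks of rate units with random asymmetric connections become chaotic at high gain (Sompolinsky et al., 1988). Stern, Sompolinsky and Abbott (2014) added a self-coupling that makes each unit bistable. Their mean-field equations then have two kinds of solution at the same parameter values. One describes exponentially many stable fixed points, and the other describes chaos. Their simulations indicated that the chaos is a transient whose lifetime grows exponentially with network size. Mean-field theory cannot establish this, because it takes the size to infinity before the time.

The limit theorems of Ben Arous and Guionnet (1995), Dembo et al. (2021) and Arnese and Hu (2026) justify mean-field descriptions of asymmetric networks on fixed time intervals, with noise of fixed strength. Huang and Sellke (2025) showed that Langevin dynamics misses the stable local optima of spherical spin glasses, again over times that do not grow with the dimension. On the static side, Touboul (2026) determined the growth rate of the expected number of equilibria without self-coupling, and Marino et al. (2026) estimated the number of stable ones in a related bistable model. Such counts do not say how long a trajectory takes to find a fixed point.

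Here we prove an exponential lower bound on the lifetime at high gain and small $s/g$, with noise far too weak to dislodge the network from its stable fixed points. The main difficulty is that the state reached after a long time depends on the connectivity in an unknown way. We first develop a mean-field description that tolerates such dependence. We then show that stable fixed points exist. Finally, we identify properties of chaotic activity that renew themselves, with exponentially small probability of failure, in each unit of time.

## The Model and Main Results

The network is
$$\frac{dx_i}{dt}=-x_i+s\tanh x_i+g\sum_{j\ne i}J_{ij}\tanh x_j,\qquad i=1,\dots,N,$$
with independent Gaussian $J_{ij}$ of mean $0$ and variance $1/N$, and $J_{ii}=0$. Put $y=x/g$, $\kappa=s/g$, $\phi(y)=\tanh(gy)$ and $q_i=\phi(y_i)$. Then
$$\dot y=-y+\kappa q+Jq. \tag{1}$$
Let $\xi^0,\xi^1,\dots$ be independent standard Gaussian vectors. The initial state is $y(0)=\xi^0$, and at each integer time $n\ge1$ a kick $\varepsilon\xi^n$ is added to $y$. Throughout, $\varepsilon$ depends on $N$ and
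$$\exp(-N^{1/1000})\le\varepsilon\le1/N,\qquad L=\lceil2\log_2(1/\varepsilon)\rceil. \tag{2}$$
We write $\langle v,w\rangle=N^{-1}\sum_iv_iw_i$, use $\|\cdot\|$ for the corresponding vector and operator norms, and use $|\cdot|$ for the Euclidean norm. "With high probability" means with probability tending to $1$ as $N\to\infty$ at fixed $g$ and $s$.

**Theorem 1.** *There are absolute constants $c,\kappa_0,g_0>0$ with the following property. Let $g\ge g_0$ and $0<s\le\kappa_0g$, and assume (2). With high probability, $J$ is such that the following hold with probability at least $1-e^{-cN}$ over the initial state and the kicks.*

*(a) $\|\dot y(t)\|\ge1/100$ and $\|q(t)\|\ge99/100$ for all $t\le e^{cN}$.*

*(b) $|\langle q(n),v_n\rangle|\le1/100$ for all integers $L<n\le e^{cN}$. Here $v_n$ is any prescribed function of $J$ and of the trajectory before time $n-L$, with $\|v_n\|\le1$.*

For example, $v_n$ can be the output that the network would have produced at time $n$ without the kicks at times $n-L,\dots,n$. Microscopic perturbations thus make the output nearly orthogonal to its unperturbed value in a time of order $\ln(1/\varepsilon)$. This is the sense in which we call the activity chaotic.

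The second result shows that this activity coexists with stable fixed points. We take $g_0$ large enough, and $\kappa_0$ small enough, for both theorems.

**Theorem 2.** *Let $g\ge g_0$ and $6\ln g\le s\le\kappa_0g$. With high probability, equation (1) has at least $e^{\kappa N/6}$ fixed points $y^*$ such that the flow contracts the ball $|y-y^*|\le\kappa/4$ at rate $1/2$. Under (2), a trajectory that enters such a ball stays there for a time $\exp(\kappa^2/(2000\varepsilon^2))$, with high probability.*

The constant $6$ is not optimized. Inside these balls $\|\dot y\|=O(N^{-1/2})$. The first time at which the trajectory enters one of them therefore exceeds $e^{cN}$ with high probability. Whenever the balls exist, this time is almost surely finite, because the trajectory returns to a bounded set infinitely often and the kicks have full support.

## The Mean-Field Approach

When the starting state depends on $J$, the input to a unit need not be Gaussian. We split it into an inherited part, about which we assume nothing, and a Gaussian part.

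### Segments and Their Representations

Assume $0<\kappa\le1\le g$. Let $G$ be $J$ with its diagonal filled by further independent $\mathcal N(0,1/N)$ entries, and put $\kappa_i=\kappa-G_{ii}$. With high probability, $\|G\|,\|J\|\le3$ and $0\le\kappa_i\le2\kappa$.

A *segment* is a solution on $[0,T+1)$, for an integer $0\le T\le L$, with $y(0-)=y^\circ$ and kicks $\varepsilon_n\xi^n$ at times $n=0,\dots,T$. Here $\varepsilon_n=\varepsilon$ for $n\ge1$. We allow two types:

- An *initial* segment has $y^\circ=0$ and $\varepsilon_0=1$.
- A *restarted* segment has $\|y^\circ\|\le5$, $\varepsilon_0=\varepsilon$ and $T=L$.

If all $\|\xi^n\|\le2$, the inequality $d\|y\|/dt\le4-\|y\|$ gives $\|y\|\le5$ before each kick and $\|y\|\le6$ always.

A *representation* of a segment consists of subspaces $S\subset S^+$, orthonormal vectors $e_1,\dots,e_r\perp S$, and piecewise polynomials $q_S(t)\in S$ and $a_j(t)$, such that
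$$\Big\|q(t)-q_S(t)-\sum_ja_j(t)e_j\Big\|\le e^{-L^4}. \tag{3}$$
Let $Z$ be the $N\times d$ matrix with columns $Ge_1,\dots,Ge_r,\xi^0,\dots,\xi^T$, and let $Z_i$ be its rows. Denote by $\iota_n\in\mathbb R^d$ the coordinate vector belonging to $\xi^n$. We regard $a(t)$ as a vector in $\mathbb R^d$ orthogonal to all $\iota_n$. Define
$$b=Gq_S,\qquad B(t)=e^{-t}y^\circ+\int_0^te^{-(t-\tau)}b(\tau)\,d\tau,$$
$$A(t)=\int_0^te^{-(t-\tau)}a(\tau)\,d\tau+\sum_{n\le t}\varepsilon_ne^{-(t-n)}\iota_n,\qquad \rho=|A|,\qquad m_i=\operatorname{erf}\frac{B_i}{\sqrt2\,\rho}. \tag{4}$$
The inherited field is $B$. For $z\in\mathbb R^d$, let $y_i(t;z)$ solve the single-unit equation
$$\dot y=-y+\kappa_i\phi(y)+b_i(t)+a(t)\cdot z, \tag{5}$$
starting from $y_i^\circ$, with kicks $\varepsilon_n\iota_n\cdot z$. Then
$$|y_i(t;z)-B_i(t)-A(t)\cdot z|\le2\kappa. \tag{6}$$
By Gronwall's inequality, $y_i(t;Z_i)$ equals the true $y_i(t)$ up to $e^{-L^4+C_gL}$. We will also round numbers to multiples of $e^{-L^5}$. Errors of these sizes are never multiplied by more than $e^{3L^3}$, and we drop them.

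We measure the response of a scalar path to a displacement by
$$\ell_n(y,p)=\min_\pm\Big|\int_n^{n+1}\big[\phi(y(t)\pm p/3)-\phi(y(t))\big]dt\Big|. \tag{7}$$
For a function of $(i,z)$, let $\operatorname{Av}$ denote its average over $i$ at $z=Z_i$. Let $\overline{\mathbb E}$ denote its expectation over a uniform $i$ and an independent standard Gaussian $z$. Write $P_S$ for orthogonal projection onto $S$, and put $W=S^++GS+\mathbb Ry^\circ$. A representation is *$k$-regular* if it has the following four properties.

**(R1)** For $w\in W$ and $\alpha\in\mathbb R^d$, the quantity $\|w+Z\alpha\|^2$ equals $\|w\|^2+|\alpha|^2$ up to relative error $1/k$.

**(R2)** $\operatorname{Av}$ and $\overline{\mathbb E}$ differ by at most $1/k$ on every function $\Psi(w_i+\alpha\cdot z,\,w_i'+\alpha'\cdot z)$. Here $w,w'\in W$ and $\alpha,\alpha'$ have norm at most $k$, and $\Psi$ is $k$-Lipschitz and bounded by $1$, with its arguments clipped to $[-k,k]$. For each $0\le j<r$, the same holds with $Z$ replaced by the columns $Ge_{j+1},\dots,Ge_r$ and $W$ replaced by
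$$W_j=S+\operatorname{span}(e_1,\dots,e_{j+1},Ge_1,\dots,Ge_j).$$

**(R3)** For $n\le T$ and $\varepsilon\le p\le1$, $\operatorname{Av}$ and $\overline{\mathbb E}$ differ by at most $k^{-1/2}$ on $\min(F^2/p^2,\sqrt k)$, where
$$F=\ell_n(y_i(\cdot;z),p)\qquad\text{or}\qquad F=\int\phi(y_i(t;z))\,\mu(dt)-w_i.$$
Here $w\in S$, and $\mu$ is the measure $e^{-(n+1-t)}1_{t<n+1}\,dt$ plus at most $d+1$ positive atoms. Both $\|w\|$ and the mass of $\mu$ are at most $e^{2L^3}$.

**(R4)** At times $t\in L^{-1}\mathbb Z$, we have $m(t)\in S^+$ and $\|P_{S^+}q(t)-P_Sq(t)\|^2\le1/L$.

**Proposition 3.** *Fix $k$ larger than an absolute constant. With high probability, $G$ has the following property. Choose a type of segment, $y^\circ$, $T$, and a vector $v$ with $\|v\|\le1$. Let $E$ be an event for the kicks, of probability greater than $e^{-N/k^3}$, on which all $\|\xi^n\|\le2$. These choices may depend on $G$. Then some segment in $E$ has a $k$-regular representation with $v\in S$.*

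### Proof of Proposition 3

The proof combines Gaussian conditioning (Bolthausen, 2014) with an idea from cryptography, where the effect of advice about a random oracle is removed by presampling or by running many instances (Unruh, 2007; Coretti et al., 2018; Guo et al., 2021).

*Computing a segment.* We first show that a segment can be computed to accuracy (3) with $O(N^{0.4}L^6)$ multiplications by $G$. Constants in this step may depend on $g$.

Between kicks, $\|\dot y\|,\|\ddot y\|\le C$. Cut each unit interval into blocks of length about $N^{-0.12}$. On a block, each $\dot y_i$ varies by $O(N^{0.38})$. Call a unit fast if $|\dot y_i|\ge N^{0.4}$ at the start of the block. There are $O(N^{0.2})$ fast units, and their velocities are nearly constant on the block.

For a small $c'$, place mesh points at the ends of the blocks, at spacing $c'N^{-0.4}$, and at all times when a fast unit has $\operatorname{arsinh}y_i\in c'\mathbb Z$. A fast unit contributes $O(\ln N)$ points per block, so there are $O(N^{0.4}L)$ points in total. At the start of a step of length $\tau$,
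$$\tau|\dot y_i|\le Cc'(1+|y_i|)\quad\text{for all }i. \tag{8}$$

For small $c'$, the bounds $|\phi|\le2$ and $|\phi'|\le5g$ hold on the complex disc of radius $4Cc'(1+|y_i|)$ about each $y_i$. Continue the solution to complex times of modulus at most $2\tau$. While it stays in these discs, $\|\ddot y\|$ is bounded, so unit $i$ moves by at most $2\tau|\dot y_i|+O(\tau^2\sqrt N)$. By (8), it never leaves its disc. The same is true for any real starting state within $e^{-L^4}$ of $y$.

Taylor polynomials of degree $L^5$ for $y$ and $q$ therefore have error $O(2^{-L^5})$ on the step. Their coefficients follow recursively from (1), with one multiplication by $G$ per order. Errors grow by at most $e^{CL}$ over the segment. Hence (3) holds when $S$ and the $e_j$ span all vectors to which $G$ was applied.

*Choosing $S$.* We precede this computation by some additional multiplications. Let $S_0$ be the span of the vectors to which $G$ has already been applied. Given $S_j$, form $m(t)$ by (4), with $P_{S_j}q$ in place of $q_S$ and $q-P_{S_j}q$ in place of $a$. Let $S_{j+1}$ be spanned by $S_j$ and these $m(t)$ for $t\in L^{-1}\mathbb Z$.

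The sum of $\|P_{S_j}q(t)\|^2$ over these times is at most $L(L+1)$. For some $j\le2L^3$, it therefore increases by at most $1/L$ in passing to $S_{j+1}$. Take $S=S_j$ and $S^+=S_{j+1}$, and do not apply $G$ in the last round. This gives (R4).

Each vector $m(t)$ is specified by the number $\rho(t)$ and the coordinates of one vector in the current span. Given these numbers, it can be formed without looking at the kicks.

*Independent runs.* A *plan* lists the rounded numbers just described and the rounded mesh. A *header* lists $T$, $\varepsilon_0$ and the rounded values of $y^\circ$, $v$ and the $\kappa_i$. Fix a header and $M=L^6$ plans. Apply $G$ to $v$, and then carry out $M$ runs in succession, with independent kicks.

The runs are well defined even if the plans do not fit the trajectories. By (2), they use at most $N^{0.42}$ multiplications. There are at most $\exp(CNL^5)$ headers and $\exp(N^{0.9})$ plans.

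Orthonormalize the requested vectors as they arise, adding an arbitrary new direction when a request already lies in the span. Given all earlier products, the restriction of $G$ to the orthogonal complement retains its original law. Each new product is therefore a standard Gaussian vector independent of the earlier products and of the kicks. In each run, $Z$ thus has independent standard Gaussian entries given the earlier runs and the products on $S$, which determine $W$. The same holds for $Ge_{j+1},\dots,Ge_r$ given the data that determine $W_j$.

Call a run regular if (R1)–(R3) hold. We require (R3) for all piecewise polynomials $a(t)\in\mathbb R^d$ and $b(t)\in W$ of degree $L^5$ on the mesh, whose coefficients in the rescaled time of each step have norm at most $6$.

Property (R1) fails with conditional probability at most $e^{-cN/k^2}$, by the standard bounds on singular values of Gaussian matrices. On $|z|\le N$, the functions in (R2) and (R3) have a uniform net, at a quarter of the required accuracy, of size at most $\exp(N^{0.9})$. Indeed, $\Psi$ ranges over a compact set independent of $N$, and the other $O(N^{0.84})$ parameters can be rounded. The event that some $|Z_i|>N$ is negligible. Hoeffding's inequality now shows that a run is irregular with conditional probability at most $e^{-cN/k^2}$, for an absolute $c$.

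*Removing the dependence on $G$.* Since $L\to\infty$, a union bound shows that the probability that some header and plans make all $M$ runs irregular is at most $e^{-cMN/2k^2}$. By Markov's inequality, with high probability $G$ is such that this event has conditional probability at most $e^{-cMN/4k^2}$.

All $M$ sets of kicks lie in $E$ with probability greater than $e^{-MN/k^3}$, which is larger when $k$ is large. Choose kicks in $E^M$ outside the exceptional event. Then choose the correct header and, successively, the correct plans. One of the runs is regular, and it gives the required representation. ∎

## Analysis of the Fixed Points

We prove Theorem 2 by a second-moment estimate followed by concentration of measure, a combination due to Frieze (1990). Notation introduced in this section is local to it.

### Counting Solutions

Put $\eta=8ge^{-s/2}\le\kappa^2$. For $h\ge-\kappa/2$, the equation $F=\phi(\kappa F+h)$ has a unique solution $F(h)\in[3/4,1]$. It satisfies $0\le1-F\le\eta$ and $0\le F'\le\eta$. Extend $F$ smoothly to $\mathbb R$ with the same bounds. For $\sigma\in\{\pm1\}^N$, consider
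$$h=Jq,\qquad q_i=\sigma_iF(\sigma_ih_i). \tag{9}$$
When $\|J\|<9$, this is a contraction with constant below $1/2$, so it has one solution. If all $\sigma_ih_i\ge-\kappa/3$, then $y^*=\kappa q+h$ is a fixed point of (1) with $\sigma_iy^*_i\ge\kappa/2$.

Call a single-unit pair $(\sigma,h)$ allowed if $\sigma h>-\kappa/4$, and weight it by the $\mathcal N(0,R)$ density of $h$. By continuity, we can choose $R\in[(1-\eta)^2,1]$ so that $q^2$ has mean $R$ under the normalized weight. The total weight $\Lambda$ satisfies $\ln\Lambda\ge0.19\kappa$ for small $\kappa$.

Let $\mathcal M$ count the solutions of (9) that have all pairs allowed, $\|h\|<2$ and $|\|q\|^2-R|<10/N$. Set $\mathcal M=0$ if $\|J\|\ge9$.

The Kac–Rice formula (Azaïs and Wschebor, 2009, Chapter 6) expresses $\mathbb E\mathcal M$ as a sum over $\sigma$ and an integral over $h$. The integrand is the density of $Jq$ at $h$, multiplied by the conditional mean of $|\det(I-JD)|1_{\|J\|<9}$, where $D=\operatorname{diag}F'(\sigma_ih_i)$. The same formula applies to pairs of solutions whose overlap $r=\langle q,q'\rangle/R$ satisfies $|r|<1-\kappa^{5/4}$.

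The determinants contribute only constant factors. For an unconditioned copy $J^0$, the terms in the expansion of $\det(I-J^0D)$ are orthogonal. This determinant therefore has mean $1$ and variance at most $\sum_{j\ge1}\eta^{2j}$. Conditioning on one or two solutions adds to $J^0$ a matrix of rank at most two with its diagonal removed. Its nuclear norm is at most $C_\kappa(1+\|J^0\|)$. On $\|J\|\le9$, the function $\ln\det(I-JD)$ is Lipschitz in the nuclear norm. The event $\|J^0\|>9$ contributes at most $e^{-N}(1+9\eta)^{2N}$. The conditional means are thus bounded above. For one solution, $\|J^0\|\le3$ implies $\|J\|<9$, so the conditional mean is also bounded below.

The coordinates of $Jq$ are independent with variances $R+O(1/N)$, so their density is within a constant factor of the product weight. By the Berry–Esseen theorem, the restriction on $\|q\|^2$ has probability at least a constant times $N^{-1/2}$ under the normalized weight. The restriction on $\|h\|$ removes an exponentially small part. Hence, with constants depending on $g$ and $s$,
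$$c\,\Lambda^N/\sqrt N\le\mathbb E\mathcal M\le C\Lambda^N. \tag{10}$$

For pairs, divide the range of $r$ into slices of width $1/N$, and take $r\ge0$ by symmetry. Give $(h,h')$ the Gaussian law with variances $R$ and correlation $r$. The number of allowed signs at $h$ is $1+1_{|h|<\kappa/4}$. The total weight of allowed pairs is therefore $\Lambda^2M(r)$, where
$$1\le M(r)\le1+C\kappa^2r^2/\sqrt{1-r}$$
with an absolute $C$. To see this, note that the covariance of the two indicators is a series in $r^2$ with nonnegative coefficients and no constant term. It is also at most $C\kappa^2/\sqrt{1-r^2}$, by the bound on the Gaussian density.

The sum of $q$ over allowed signs is an odd function of $h$ with values in $[0,1]$ for $h>0$. Its product moment is therefore at most that of $\operatorname{sign}h$. Since $R\Lambda^2\ge1$, the mean of $qq'/R$ under the normalized pair weight is at most $(2/\pi)\arcsin r$. Moreover, $r-(2/\pi)\arcsin r\ge cr\sqrt{1-r}$. Hoeffding's inequality bounds the contribution of a slice by
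$$C_\kappa\Lambda^{2N}\exp\Big\{Nr^2\Big(\frac{C\kappa^2}{\sqrt{1-r}}-c(1-r)\Big)\Big\}\le C_\kappa\Lambda^{2N}e^{-c_\kappa Nr^2}, \tag{11}$$
where we used $1-r\ge\kappa^{5/4}$ and took $\kappa$ small.

If $|r|\ge1-\kappa^{5/4}$, then $\sigma'$ differs from $\pm\sigma$ in at most $\kappa^{5/4}N$ places. This leaves at most $\Lambda^{N/2}$ choices of $\sigma'$, so such pairs contribute $O(\Lambda^{3N/2})$.

### Existence and Stability

Equations (10) and (11) give $\mathbb E\mathcal M^2=O(N^{3/2})(\mathbb E\mathcal M)^2$. They also show that the expected number of pairs with $|r|>N^{-1/4}$ is at most $\Lambda^{2N}e^{-c_\kappa\sqrt N}$. By the Paley–Zygmund and Markov inequalities, there is a set of matrices of probability at least $N^{-2}$ on which $\mathcal M\ge\Lambda^N/N$ and the mean of $\langle q,q'\rangle^2$ over pairs of solutions is at most $2N^{-1/2}$.

By Gaussian isoperimetry, with high probability $J=J^1+E$, where $J^1$ belongs to this set and $E$ has Frobenius norm at most $(\ln N)/\sqrt N$. The mean of $qq^{\mathsf T}$ over the solutions for $J^1$ has Frobenius norm at most $2N^{3/4}$. The mean of $|Eq|^2$ is therefore at most $2N^{-1/4}\ln^2N$.

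For at least half of these patterns, replacing $J^1$ by $J$ thus moves the solution of (9) by $o(1)$ in Euclidean norm. This preserves $\sigma_ih_i\ge-\kappa/3$, and gives at least $\Lambda^N/2N\ge e^{\kappa N/6}$ distinct fixed points.

On $|y-y^*|\le\kappa/4$, all $|y_i|\ge\kappa/4$, so $\phi'(y_i)\le\eta$. The Jacobian of (1) is then within $4\eta\le1/2$ of $-I$, which proves contraction. Since $e^{-1/2}/4+1/20<1/4$, a kick of Euclidean length at most $\kappa/20$ cannot remove a trajectory that has spent a unit of time in the ball. A longer kick has probability at most $\exp(-\kappa^2/(1000\varepsilon^2))$.

A trajectory can also drift into the ball just before a kick. The same estimates hold on the ball of radius $\kappa/4+o(1)$, and that one kick has length $o(1)$ with high probability. In this case the stay in Theorem 2 is therefore to be counted from the second kick after entry. A union bound over the kicks completes the proof. ∎

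## Analysis of the Dynamics

### Good Intervals

Given $\delta,\theta>0$ and $k$, call the interval $[n,n+1)$ *good* if it has the following properties.

**(G1)** For all $p\in[\varepsilon,\delta]$,
$$\frac1N\sum_i\min\big(\ell_n(y_i,p)^2/p^2,\sqrt k\big)\ge400.$$

**(G2)** Let $t\in[n,n+1)$ and $\max(0,t-1/\theta)\le t'\le t$, and let $w=\beta y(t)+\beta'y(t')$ with $|\beta|,|\beta'|\le1/\theta$. Then
$$\Big|\frac1N\sum_je^{\mathrm iw_j}-e^{-\|w\|^2/2}\Big|\le\theta,\qquad\big|\langle Jq(t),Jq(t')\rangle-\langle q(t),q(t')\rangle\big|\le\theta.$$

**(G3)** $\|\dot y\|\ge1/100$ and $\|q\|\ge99/100$ on the interval.

**Proposition 4.** *There are absolute constants $\delta,\theta,k$ such that, for $g\ge k$ and $0<\kappa\le1/k$, the following holds with high probability. For either type of segment, every admissible $y^\circ$ and $T$, and every $\|v\|\le1$, the probability is at most $e^{-N/k^3}$ that these three events all occur:*

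1. *All kicks satisfy $\|\xi^n\|\le2$.*
2. *All intervals before time $T$ are good.*
3. *Either $[T,T+1)$ is not good, or $|\langle q(T),v\rangle|>1/100$.*

The proof occupies the next four subsections. Property (G1) amplifies the kicks until the Gaussian field is macroscopic. Property (G2) then forces the inherited field to vanish. Finally, a purely Gaussian field makes the next interval good.

The constants $\delta$ and $\theta$ will be chosen in that order, independently of $k$. Suppose that the proposition fails for every large $k$. For each $k$, we can then choose $g\ge k$, $\kappa\le1/k$, an arbitrarily large $N$, and a matrix for which the bound fails. We can also require this matrix to have any finite list of properties that hold with high probability. Proposition 3 supplies a $k$-regular segment with $v\in S$ for which events 1–3 occur.

From now on, $o(1)$ refers to $k\to\infty$, with $N$ growing sufficiently fast, and we pass to subsequences freely. We will contradict event 3.

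Property (R2) applies with error $o(1)$ to any fixed bounded Lipschitz function, because arguments of bounded norm are clipped at only a fraction $O(k^{-2})$ of the units. By approximation, it applies to signs of arguments whose Gaussian parts have variance bounded below. It also applies to such a sign multiplied by $w_i$, with $w\in W$ and $\|w\|\le1$, since $\operatorname{Av}|w_i|1_{|w_i|>K}\le1/K$.

### Slow Crossings

Amplification comes from units that cross zero slowly. A crossing with velocity $x$ has response $1/|x|$ and occurs at rate $|x|\,dx$, so the mean square response diverges logarithmically. This divergence is familiar from the logarithmic growth of the Lyapunov exponent with gain (Sompolinsky et al., 1988). We need two forms of it. Write $\operatorname{sd}$ for standard deviation.

**Lemma 5.** *There are absolute constants $0<\delta\le p_*<1/2$ with the following properties.*

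*(a) Let $Y$ be a centered Gaussian process with $\operatorname{sd}Y(t)\le2$ and $\operatorname{sd}(Y(t)-Y(t'))\le3|t-t'|$. Let $\zeta$ be standard normal and jointly Gaussian with $Y$. Suppose that $\mathbb E\zeta Y(t)\ge0$ everywhere and $\mathbb E\zeta Y(t)\ge p/3$ on a unit interval $I$, where $p\le p_*$. If a finite positive measure $\mu$ dominates $e^{-1}dt$ on $I$, then $\mathbb E(\int\operatorname{sign}Y\,d\mu)^2\ge4p^2$.*

*(b) Let $\mathcal G$ consist of the centered Gaussian $C^1$ processes $Y$ on $[0,1]$ for which $h=Y+\dot Y$ satisfies*
$$\operatorname{sd}h=1,\qquad p_*/3\le\operatorname{sd}Y\le2,$$
$$\mathbb E(h(t)-h(t'))^2\le4|t-t'|/p_*,\qquad|\operatorname{corr}(h(t),Y(t))|\le\cos0.013.$$
*Define $\ell(Y,p)$ by (7), with $n=0$ and $\operatorname{sign}$ in place of $\phi$. Then $\mathbb E\,\ell(Y,p)^2\ge500p^2$ for all $Y\in\mathcal G$ and $p\le\delta$.*

*Proof.* (a) Fix the part of $Y$ independent of $\zeta$, and write $Q(\zeta)=\int\operatorname{sign}Y\,d\mu$. Let $\tau$ be the time in $I$ during which $|Y|<p/3$. Then $Q(\zeta+1)-Q(\zeta-1)\ge2\tau/e$. Gaussian densities on $[-2,2]$ are comparable, so $\mathbb EQ^2\ge c\,\mathbb E[\tau^21_{|\zeta|\le1}]$.

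Šidák's inequality (1967) states that centered jointly Gaussian variables lie in given symmetric intervals with probability at least the product of the separate probabilities. Apply it to $|\zeta|\le1$, $|Y(t)|<p/6$ and $|Y(t')-Y(t)|<p/6$. This gives
$$\mathbb EQ^2\ge c\iint_{I^2}p\min\Big(1,\frac p{|t-t'|}\Big)dt\,dt'\ge c'p^2\ln(1/p),$$
which fixes $p_*$.

(b) For $Y\in\mathcal G$, the pair $(Y(t),\dot Y(t))$ has a positive continuous density $f_t$. Almost surely, the zeros of $Y$ are simple and interior. The weighted Rice formula (Azaïs and Wschebor, 2009, Chapter 6) gives
$$\mathbb E\sum_{t:\,Y(t)=0}\dot Y(t)^{-2}=\int_0^1\!\!\int\frac{f_t(0,x)}{|x|}\,dx\,dt=\infty. \tag{12}$$
By Kolmogorov's criterion, $\mathcal G$ is compact for convergence in law in $C^1[0,1]$. If (b) failed for every $\delta$, there would be counterexamples $Y_j\to Y$ with $p_j\to0$. Realize the convergence almost surely. Then
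$$\liminf_j\ell(Y_j,p_j)/p_j\ge\frac23\sum_{t:\,Y(t)=0}|\dot Y(t)|^{-1}.$$
Fatou's lemma and (12) give a contradiction. ∎

### Amplification of the Noise

Although a bistable unit has memory, equation (5) is scalar, so raising its input raises its state at all later times. We use this order to prevent cancellations.

Put $\lambda_n=\exp(-L^2(L+2-n))$. Call a unit vector $u\in\mathbb R^d$ *$n$-positive* if $\iota_j\cdot u\ge0$ for all $j$ and $a(t)\cdot u\ge-\lambda_n$ for all $t$. The Green function of the linearization of (5) lies between $e^{-(t-\tau)}$ and $e^{C_gL}$. For an $n$-positive $u$, therefore,
$$u\cdot\nabla_zy_i(t;z)\ge A(t)\cdot u-e^{C_gL}\lambda_n. \tag{13}$$
Also $A(t)\cdot u\ge-\lambda_n$ for all $t$, and $A(t)\cdot u\ge e^{-(t-n)}A(n)\cdot u-\lambda_n$ for $t\ge n$.

**Lemma 6.** *For large $k$ and every $n\le T$, there is an $n$-positive $u$ with $A(n)\cdot u\ge\min(2^n\varepsilon_0,\delta)$.*

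*Proof.* For $n=0$, take $u=\iota_0$. Suppose that $u$ has been found for some $n<T$, and put $p=\min(2^n\varepsilon_0,\delta)$. Let $\alpha=\int_0^{n+1}e^{-(n+1-t)}a(t)\,dt$. Convex duality gives
$$\max\{\alpha\cdot u':|u'|\le1,\ a(t)\cdot u'\ge-\lambda_{n+1}\text{ for all }t\}=\inf_{\nu\ge0}\Big(\Big|\alpha+\int a\,d\nu\Big|+\lambda_{n+1}\int d\nu\Big).$$
The maximizer can be taken orthogonal to all $\iota_j$. Adding a nonnegative multiple of $\iota_0$ then makes it an $(n+1)$-positive unit vector. It is thus enough to show that the common value is at least $2p$.

Suppose otherwise. By Carathéodory's theorem, there is a measure $\mu$ as in (R3), of mass at most $1+1/\lambda_{n+1}$, with $|\int a\,d\mu|<2p$. Put
$$Q_i(z)=\int\phi(y_i(t;z))\,\mu(dt),\qquad w=\int q_S\,d\mu.$$
By (3), $\operatorname{Av}(Q_i-w_i)^2\le(4+o(1))p^2$.

Let $z'=z-\operatorname{sign}(z\cdot u)u$. By (13), replacing $z$ by $z'$ moves $y_i$ in one direction by at least $p/3$ throughout $[n,n+1)$. At other times, it moves $y_i$ in the opposite direction by at most $e^{C_gL}\lambda_n$. The latter changes $Q_i$ by at most $e^{C_gL-L^2}=o(p)$. Since $\mu$ has density at least $1/e$ on $[n,n+1)$,
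$$e^{-1}\ell_n(y_i(\cdot;z),p)\le|Q_i(z)-w_i|+|Q_i(z')-w_i|+o(p).$$
The density of $z'$ relative to the standard Gaussian is at most $2e^{-1/2}\cosh1<2$. Squaring, truncating and averaging gives
$$\overline{\mathbb E}\min(\ell_n^2/p^2,\sqrt k)\le6e^2\,\overline{\mathbb E}\min\big((Q_i-w_i)^2/p^2,\sqrt k\big)+o(1).$$
By (G1) and (R3), this implies $400\le24e^2+o(1)$, which is false. ∎

The bound in Lemma 6 equals $\delta$ for all $n$ in an initial segment, and for $n\ge L/2$ in a restarted one. Now move the origin of time to $T$. Along a subsequence, the starting time $-T$ tends to a limit $t_-\in[-\infty,0]$. On every bounded time interval, eventually $\delta/3\le\rho\le2$. Uniformly on such intervals, (3), (6) and (R2) give
$$y=B+ZA+o(1),\qquad Jq=b+Za+o(1),\qquad q=\operatorname{sign}(B+ZA)+o(1), \tag{14}$$
with errors measured in $\|\cdot\|$.

Since $m_i$ is the Gaussian mean of $\operatorname{sign}(B_i+A\cdot z)$, property (R2) gives $P_{S^+}(q-m)=o(1)$. With (R4), this yields $q_S=m+o(1)$ at the grid times. The conclusion extends to all times because the Lipschitz constants between kicks do not depend on $N$, while $L\to\infty$. Consequently,
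$$q_S=m+o(1),\qquad\dot B=-B+Gm+o(1), \tag{15}$$
$$a(t)\cdot a(t')=\frac1N\sum_i\operatorname{Cov}\big(\operatorname{sign}(B_i(t)+A(t)\cdot z),\ \operatorname{sign}(B_i(t')+A(t')\cdot z)\big)+o(1). \tag{16}$$
Up to $o(1)$, the curves $A$ and $B$ are uniformly Lipschitz, and (16) makes $a$ equicontinuous. We may thus assume that the inner-product kernels used below converge locally uniformly.

### Decay of the Inherited Field

**Lemma 7.** *If $\theta$ is small enough in terms of $\delta$, then $B$, $m$ and $b$ tend to $0$ in norm, uniformly on bounded time intervals.*

*Proof.* Constants in this proof depend only on $\delta$, and $\omega(\theta)$ denotes a quantity that tends to $0$ with $\theta$.

We have $\|m\|\le C\|B\|$. If $t_-$ is finite, the segment is initial and $B$ starts at $0$, so (15) and Gronwall's inequality prove the lemma. Assume therefore that $t_-=-\infty$. The same argument shows that it suffices to treat $t<0$, where (G2) holds.

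*Step 1: the inherited field is nearly Gaussian.* Let $|t-t'|\le1/\theta$. By (14), (R1) and (R2), passing from $B$ to $y$ multiplies both terms in the first inequality of (G2) by $\exp(-|\beta A(t)+\beta'A(t')|^2/2)$, up to $o(1)$. Divide by this factor for bounded $\beta,\beta'$. By Lévy's continuity theorem, the empirical law of $(B_i(t),B_i(t'))$ is within $\omega(\theta)+o(1)$, in bounded-Lipschitz distance, of the centered Gaussian law with the same second moments.

Let $\chi_i=\sqrt{2/\pi}\,\rho^{-1}e^{-B_i^2/2\rho^2}$ be the slope of $m_i$ as a function of $B_i$. Define
$$V(t,t')=\lim\langle\chi(t),\chi(t')\rangle,\qquad X(t,t')=\lim|\langle B(t),B(t')\rangle|.$$
For Gaussian fields with fixed variances and covariance $x$, the mean of $m(t)m(t')$ has the form $(2/\pi)\arcsin(x/x_0)$. Its derivative in $x$ is the mean of $\chi(t)\chi(t')$. Convexity of $\arcsin$ on $[0,1]$ therefore gives
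$$\limsup|\langle m(t),m(t')\rangle|\le V(t,t')X(t,t')+\omega(\theta).$$
The second inequality of (G2), together with (R1), (14) and (15), shows that $\langle b(t),b(t')\rangle$ and $\langle m(t),m(t')\rangle$ differ by at most $\theta+o(1)$. Hence
$$X\le\mathcal F\big[VX+\omega(\theta)+C1_{|t-t'|>1/\theta}\big], \tag{17}$$
where products of kernels are pointwise and
$$\mathcal F[K](t,t')=\int_{-\infty}^t\!\int_{-\infty}^{t'}e^{-(t-\tau)-(t'-\tau')}K(\tau,\tau')\,d\tau'd\tau.$$

*Step 2: the kernel $V$ is strictly stable.* Let $\Delta(t,t')=\lim A(t)\cdot A(t')$, and use $\rho$ also for its limit. Let $c_{l,i}$ be the $l$th normalized Hermite coefficient of $\zeta\mapsto\operatorname{sign}(B_i+\rho\zeta)$. Then $c_1=\rho\chi$, and the covariance in (16) equals
$$\sum_{l\ge1}\langle c_l(t),c_l(t')\rangle\Big(\frac{A(t)\cdot A(t')}{\rho(t)\rho(t')}\Big)^l.$$
Every term is a positive semidefinite kernel. Keep the terms $l=1$ and $l=3$, and let $\bar c(t)$ be the limit of the average of $c_{3,i}(t)$. In the semidefinite order,
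$$\Delta\succeq\mathcal F[(V+K)\Delta],\qquad K(t,t')=\frac{\bar c(t)\bar c(t')\Delta(t,t')^2}{\rho(t)^3\rho(t')^3}. \tag{18}$$
For a Gaussian field, $\bar c$ is a negative constant times $\rho^3/(\rho^2+\|B\|^2)^{3/2}$. By Step 1, $\bar c\le-c$ for small $\theta$. Both $V$ and $K$ are thus bounded, positive semidefinite and pointwise nonnegative. Moreover, $K\ge c$ when $|t-t'|\le c$.

For a kernel $U$ of this kind, define
$$\Gamma_j^U(t,\tau)=e^{-2(t-\tau)}\iint\prod_{l=1}^jU(t_l,t'_l),$$
integrating over $\tau<t_1<\dots<t_j<t$ and $\tau<t'_1<\dots<t'_j<t$. Put $H=\sum_{j\ge0}(\Gamma_j^V)^{1/2}$.

Realize $V$ as the Gram kernel of a curve $\chi$ in a Hilbert space. Then $(\Gamma_j^V)^{1/2}$ is the norm of $e^{-(t-\tau)}\int\chi(t_1)\otimes\dots\otimes\chi(t_j)$. Splitting this integral at an intermediate time $\tau'$ gives
$$H(t,\tau)\le H(t,\tau')H(\tau',\tau). \tag{19}$$
We also have $(\Gamma_j^U)^{1/2}\le e^{-(t-\tau)}(C(t-\tau))^j/j!$. The terms with $j>C'(t-\tau)$ therefore sum to at most the term $j=0$. In particular,
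$$H(t,\tau)^2\le C(1+t-\tau)\sum_j\Gamma_j^V(t,\tau). \tag{20}$$

For each integer $\tau<0$, Lemma 6 gives $\Delta\succeq\psi\otimes\psi$, where $\psi=\lim A\cdot u$. This function is nonnegative, and $\psi(t)\ge\delta e^{-(t-\tau)}$ for $t\ge\tau$. The operator in (18) preserves both the semidefinite order and the pointwise order. Iterating it $j$ times gives $\delta^2\Gamma_j^{V+K}(t,\tau)\le\Delta(t,t)\le4$. Thus
$$\sum_j\Gamma_j^{V+K}(t,\tau)\le C(1+t-\tau). \tag{21}$$

Now let $t$ be an integer, and expand the products of $V+K$. For each partition $\tau=n_0<\dots<n_J=t$ by integers, retain the following terms. In the $l$th block, allow any number of factors $V$ with both times in $[n_{l-1},n_l-c]$, followed by one factor $K$ with both times in $[n_l-c,n_l]$. Different partitions select disjoint nonnegative contributions. By (19) and (20),
$$\sum_j\Gamma_j^{V+K}(t,\tau)\ge\sum_{\text{partitions}}\prod_l\frac{cH(n_l,n_{l-1})^2}{n_l-n_{l-1}}\ge H(t,\tau)^2\,z_{t-\tau},$$
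where $z_n$ is the sum of $\prod_lc/(n_l-n_{l-1})$ over partitions of an interval of length $n$.

The sequence $z_n$ is positive and supermultiplicative. Its generating function $1/(1+c\ln(1-x))$ has a pole at some $x<1$, so $z_n$ grows exponentially. Comparing with (21), and using (19) for noninteger times, we obtain
$$H(t,\tau)\le Ce^{-c(t-\tau)}. \tag{22}$$

*Step 3: the inherited field is small.* Write $\mathcal TX=\mathcal F[VX]$. Minkowski's inequality gives
$$\mathcal T^j1(t,t)\le\Big(\int_{-\infty}^t\Gamma_j^V(t,\tau)^{1/2}d\tau\Big)^2.$$
By (22) and the factorial bound, this tends to $0$ as $j\to\infty$, uniformly in $t$ and in small $\theta$. Iterate (17) a fixed number $j$ of times. On the diagonal, the accumulated error terms tend to $0$ with $\theta$. Choosing $j$ large and then $\theta$ small yields $\sup_{t<0}X(t,t)\le\omega(\theta)$.

*Step 4: the inherited field vanishes.* We use two facts about $G$. First, for fixed $j$, $\|G^j\|\le j+1+o(1)$ with high probability (Bai and Yin, 1986). For every $\eta>0$, it follows that $\|G^j\|\le C_\eta(1+\eta)^j$ for all $j$, with high probability.

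Second, given $j\ge1$ and $\eta>0$, there is $\alpha>0$ such that, with high probability, $\|PG^jP'\|\le\eta$ for all coordinate projections $P,P'$ of rank at most $\alpha N$. Indeed, for Euclidean unit vectors $x,x'$, the variable $x\cdot G^jx'$ has median $o(1)$, uniformly by rotation invariance. On $\|G\|\le3$, it is a Lipschitz function of the standardized entries, with constant $j3^{j-1}/\sqrt N$. Gaussian concentration beats a net of sparse unit vectors of size $\exp(C\alpha\ln(1/\alpha)N)$.

Let $\gamma=\sqrt{2/\pi}/\rho$, with the limiting $\rho$. Step 3 gives $V(t,t')\ge(1-\omega(\theta))\gamma(t)\gamma(t')$. By (22),
$$\exp\Big(-(t-\tau)+(1-\omega(\theta))\int_\tau^t\gamma\Big)\le Ce^{-c(t-\tau)}.$$
Since $\gamma$ is bounded, the first fact shows that, for small $\theta$,
$$U(t,\tau)=\exp\Big(-(t-\tau)+G\int_\tau^t\gamma\Big)\quad\text{satisfies}\quad\|U(t,\tau)\|\le Ce^{-c(t-\tau)}.$$
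Write $m=\gamma B-\nu$. Equation (15) becomes
$$B(t)=U(t,t_0)B(t_0)-\int_{t_0}^tU(t,\tau)G\nu(\tau)\,d\tau+o(1).$$

Let $P(t)$ project onto the units with $|B_i(t)|>\eta$. Its rank is at most $(\omega(\theta)+o(1))N/\eta^2$. Up to $o(1)$, we have $\|(1-P)\nu\|\le C\eta^2\|B\|$ and $\|P\nu\|\le C\|PB\|$. Set
$$X_0=\sup_{t<0}\limsup\|B(t)\|,\qquad X_1=\sup_{t<0}\limsup\|P(t)B(t)\|.$$
Letting $t_0\to-\infty$ gives $X_0\le C(\eta^2X_0+X_1)$.

The series for $P(t)U(t,\tau)GP(\tau)$ contains only powers $G^j$ with $j\ge1$. Truncate it in $j$ and in $t-\tau$, and apply the second fact. At fixed $\eta$, the integral of its norm is then as small as we please once $\theta$ is small. Hence $X_1\le C\eta^2X_0+X_1/2$, and so $X_0\le C\eta^2X_0$. Choosing $\eta$ and then $\theta$ small gives $X_0=0$. Convergence is locally uniform because $B$ is Lipschitz. ∎

### Renewal of the Chaotic State

We now show that the last interval, which is $[0,1)$ in the shifted time, is good. By Lemma 7, equations (14) and (16) reduce to
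$$y=ZA+o(1),\qquad Jq=Za+o(1),\qquad q=\operatorname{sign}(ZA)+o(1),$$
$$a(t)\cdot a(t')=1-\frac2\pi\angle(A(t),A(t'))+o(1). \tag{23}$$
Together with (R1) and (R2), these give (G2) with error $o(1)$, and $\|q\|\to1$. Since $v\in S$ and $q_S\to0$, they also give $\langle q(0),v\rangle\to0$. It remains to check the speed and (G1).

*The network cannot stop.* Here we use the order in which the vectors $e_j$ were produced. Fix $t\in[0,1)$, and let $\vartheta$ be the angle between the lines spanned by $a(t)$ and $A(t)$. For one choice of sign,
$$\|q\mp\operatorname{sign}(Za)\|^2=4\vartheta/\pi+o(1).$$
Because $|a|\to1$, there is a $j$ with
$$x:=\sum_{l\le j}a_l^2\le\frac12<\sum_{l\le j+1}a_l^2.$$
Let $w$ be the unit vector along $\sum_{l\le j+1}a_le_l$, and put $w'=\sum_{l\le j}a_lGe_l$. Both lie in $W_j$. The second part of (R2) gives
$$\langle\operatorname{sign}(Za),w\rangle=\Big\langle\operatorname{erf}\frac{w'}{\sqrt{2(1-x)}},\,w\Big\rangle+o(1).$$
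By the first part of (R2), the vector of error functions has squared norm $(2/\pi)\arcsin x+o(1)\le1/3+o(1)$. Therefore
$$2^{-1/2}\le\langle q,w\rangle\le\sqrt{4\vartheta/\pi}+3^{-1/2}+o(1).$$
It follows that $\vartheta>0.013$ for large $k$, uniformly in $t$. Since $\dot y=Z(a-A)+o(1)$, we obtain $\|\dot y\|\ge\sin0.013-o(1)>1/100$. This proves (G3).

*The field does not collapse.* Realize the limits of $a(t)$, $A(t)$ and the directions of Lemma 6 in a Hilbert space. Let $Y$ be the centered Gaussian process with covariance $A(t)\cdot A(t')$. For integers $t_-\le n\le0$, let $\Pi(n)$ be the maximum of $A(n)\cdot u$ over $|u|\le1$, subject to $a(t)\cdot u\ge0$ and $A(t)\cdot u\ge0$ for all $t$. Then $\Pi(n)\ge\delta$, and $\Pi(t_-)=1$ if $t_-$ is finite.

Take $u$ in the closed span of the $a(t)$. Duality, as in Lemma 6, bounds $\Pi(n+1)$ below by the infimum of $|\int a\,d\mu|$ over finite positive measures that dominate $e^{-1}dt$ on $[n,n+1]$. By (23),
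$$\Big|\int a\,d\mu\Big|^2=\mathbb E\Big(\int\operatorname{sign}Y\,d\mu\Big)^2.$$
Lemma 5(a) thus gives $\Pi(n+1)\ge2\min(\Pi(n),p_*)$. Iterating from $t_-$, or from far enough in the past, we obtain $\Pi(0)\ge p_*$. Hence $|A|\ge p_*/3$ on $[0,1]$.

The direction of $A$ turns at rate at most $1/|A|$. Equation (23) and the bound on $\vartheta$ now show that $Y$ restricted to $[0,1]$ belongs to the class $\mathcal G$ of Lemma 5.

*Sensitivity is restored.* Suppose that (G1) fails at $p=p_k$, and let $p_k\to p_\infty\in[0,\delta]$. Consider the path $y(t)=y_i(t;z)$ under $\overline{\mathbb E}$. By (R3), it is enough to prove
$$\liminf\overline{\mathbb E}\min\big(\ell_0(y,p)^2/p^2,\sqrt k\big)\ge500. \tag{24}$$
We have $\sup_{[0,1)}|B_i|\le|B_i(0)|+\int_0^1|b_i|$. By (6) and Lemma 7, $y$ therefore converges in law to $Y$ in the uniform norm. If $p_\infty>0$, then (24) follows from Lemma 5(b) and Fatou's lemma.

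If $p_\infty=0$, we must also control the velocity at the moments of crossing. For either sign, put $f(x)=|\phi(x\pm p/3)-\phi(x)|/p$. This function has integral $2/3$, and its mass concentrates at $0$. The ratio $\ell_0(y,p)/p$ is the smaller of the two integrals $\int_0^1f(y(t))\,dt$.

Let $\tilde A$ interpolate $a-A$ linearly on a grid whose spacing tends to $0$ sufficiently slowly. Then $\alpha=a-A-\tilde A$ tends to $0$ uniformly, and $(y,\tilde A\cdot z)$ converges in law to $(Y,\dot Y)$ in the uniform norm. By (5) and (6),
$$\dot y=\tilde A\cdot z+R,\qquad|R|\le|b_i|+|B_i|+4\kappa+|\alpha\cdot z|.$$

Write $z=\zeta u+z^\perp$, with $u$ given by Lemma 6 at the start of the last interval. By (13), $\partial y/\partial\zeta\ge\delta/3$ on this interval. Thus $\int f(y(t))\,d\zeta\le2/\delta$ for fixed $i$, $t$ and $z^\perp$. The Gaussian density of $\zeta$ remains bounded after multiplication by $1+|\zeta|$, so
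$$\overline{\mathbb E}\big[f(y(t))|R(t)|\big]\le\frac C\delta\big(\|b\|+\|B\|+\kappa+|\alpha|\big)=o(1).$$

By Skorokhod representation, we may assume that the paths converge almost surely and that $\int f(y)|R|\,dt\to0$ almost surely, for both signs. On a small interval $I$ around a zero of $Y$, a change of variables gives $|\int_If(y)\dot y\,dt|\to2/3$. It follows that
$$\liminf\int_If(y)\,dt\ge\frac{2}{3\sup_I|\dot Y|}.$$
Shrink these intervals and sum over the zeros. By (12) and Fatou's lemma, the left side of (24) is infinite.

The last interval is therefore good for large $k$, and $\langle q(0),v\rangle\to0$. This contradicts event 3 and proves Proposition 4. ∎

### The Lifetime

Take $g_0\ge k$ and $\kappa_0\le1/k$, and let $J$ satisfy Proposition 4. A given kick has $\|\xi^n\|>2$ with probability at most $e^{-N/2}$.

In the absence of such kicks, consider the first $n$ at which $[n,n+1)$ is not good or statement (b) of Theorem 1 fails. If $n\le L$, apply Proposition 4 to the initial segment with $T=n$. If $n>L$, condition on the trajectory before time $n-L$, and apply it to the segment restarted there, with $v=v_n$. Goodness of the earlier intervals passes to this segment. Goodness of the last interval means the same for the segment as for the whole trajectory, since $L>1/\theta$.

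Each $n$ is thus the first failure with probability at most $e^{-N/k^3}$. A union bound over $n\le e^{cN}$, with $c=1/(3k^3)$, proves Theorem 1. ∎

## Discussion

The proof suggests why a large number of stable fixed points does not shorten the transient. To approach a particular fixed point, the trajectory would have to accumulate a bias that depends on the connectivity. Slowly crossing units amplify microscopic uncertainty into a macroscopic Gaussian field, and this field lowers the effective gain until any inherited bias decays. The argument never solves the mean-field equation of a bistable unit. It uses the monotonicity of that equation instead.

Our result falls short of the full picture of Stern et al. (2014) in three ways. First, it does not establish an exponential lifetime at $\varepsilon=0$. Comparison with the smallest noise in (2) shows only that the noiseless network keeps moving for a time of order $N^{1/1000}$. Second, we have no matching upper bound on the lifetime. Third, we need large $g$ and small $s/g$, and the compactness argument gives no useful values for the constants. Whether exponentially long transients persist when the self-coupling dominates the random coupling is not decided here.
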